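# Privacy Loss from Bounded-Length Time Series of Spatially Dependent Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Internet of Things (IoT) devices that are close together record similar data, and this dependency can defeat anonymization. Known matching attacks on dependent Gaussian users need learning traces and observed traces whose lengths, $l$ and $m$, grow with the number of users $n$. We ask whether bounded lengths can suffice, and which ones do. Let the users have unknown random locations in $d$ dimensions and a Matérn covariance of smoothness $\nu$. A polynomial-time adversary holding only the two data sets identifies a given user with probability tending to one if
$$\min\{l,m\}>\frac d\nu\qquad\text{and}\qquad l+m-1>\frac d\nu+\frac d{\min\{\nu,1\}}.$$
If either inequality is strictly reversed, every such adversary fails with probability tending to one. We also find the conditional entropy of the anonymizing permutation to first order. When the covariance is known, one learning sample gives the same threshold as perfect prior knowledge. With measurement noise of fixed variance and $\nu>1$, the threshold length becomes $n^{2/(d+1)}$.

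## I. Introduction

IoT applications collect time series that can reveal sensitive information about their users. A common Privacy-Protection Mechanism is anonymization, in which identities are replaced by pseudonyms that change after every $m$ samples. An adversary may undo it by matching the anonymized traces to records of past behavior. Since frequent changes of pseudonym reduce utility, it is important to know how large $m$ can safely be.

Takbiri, Chen, Goeckel, Houmansadr, and Pishro-Nik [1] studied $n$ Gaussian users who are dependent within groups of fixed size $s$. Their adversary knows the association graph and has $l$ past samples of each user. It succeeds when $l$ and $m$ both exceed $n^{2/s+\alpha}$. Independent users are treated in [2], and discrete dependent users in [3]. In [4], known generic correlations reduce the exponent to $4/(s(s+1))$. All of these attacks estimate the statistics of individual users, so all of them need growing lengths.

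We ask whether the lengths have to grow at all. We keep the Gaussian traces, random means, and two data sets of [1], and let the covariance of two users depend on their relative location, as in a sensor network. The statistics of a user cannot be estimated from a few samples. However, the estimation errors of neighboring users nearly agree, and this turns out to be enough. Our results are as follows.

- For an adversary who knows neither the locations nor the covariance matrix, we determine the fixed pairs $(l,m)$ that break privacy, apart from certain cases of equality (Theorem 1). For the exponential kernel in the plane, privacy is lost exactly when $l,m\ge5$. In general the region has a constraint on $l+m$, which has no counterpart in [1], [2].
- If the covariance matrix is known, $l=1$ gives the same threshold as perfect knowledge of all means and locations (Theorem 2).
- For differentiable fields and noise too strong for bounded lengths, we find the required growth exponent (Theorem 3). At a fixed noise level it is the exponent of [1] with $s=d+1$.

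The closest results outside this line of work concern databases with independent rows. With a known joint law, alignment is governed by mutual information [5], [6]. Kunisky and Niles-Weed [7] showed that maximum likelihood matches almost all of $n$ independently perturbed points in $\mathbb R^p$ when the perturbation is $o(n^{-1/p})$. Unknown linear correlations are treated in [8]. Our threshold has the form of the one in [7], but our rows are dependent and the relation between the two data sets is unknown and nonlinear. Covariance alignment [9] also matches two independent Gaussian samples, but concerns minimax Frobenius loss with growing sample sizes. Permuted regression [10] assumes observed covariates, whereas the locations in Theorem 1 are hidden.

We borrow several tools. The attack is a voting scheme in the spirit of the Hough transform [11], and uses piecewise polynomial coverings as in [12]. The converse starts from an entropy count, as in [6], and uses the local nondeterminism of Gaussian fields [13].

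Section II gives the model. Section III treats bounded lengths, Section IV treats growing lengths, and Section V concludes.

## II. Framework

There are $n$ users. User $u$ has a location $z_u$, uniform on $[0,1]^d$, and a mean $\mu_u$, drawn from a fixed density $f_\mu\le\delta$ of finite variance. For $l,m\ge1$, the actual data set $\mathbf X$ and the learning data set $\mathbf W$ are
$$X_u(k)=\mu_u+F_k(z_u)+\sigma_nN_u(k),\qquad k=1,\dots,m,$$
$$W_u(k)=\mu_u+F'_k(z_u)+\sigma_nN'_u(k),\qquad k=1,\dots,l.$$
The variables $N_u(k),N'_u(k)$ are standard normal. The noise level is $\sigma_n=n^{-\beta}$ with $\beta\in[0,\infty]$, where $\beta=\infty$ means no noise. The $F_k$ and $F'_k$ are centered stationary Gaussian fields with covariance
$$K(z)=\int_{\mathbb R^d}e^{i\omega\cdot z}g(\omega)\,d\omega,\qquad c\le g(\omega)(1+|\omega|^2)^{\nu+d/2}\le C,$$
where $g$ is even and $\nu>0$. This includes the Matérn kernels [14], and in particular the exponential kernel $e^{-|z|}$, for which $\nu=1/2$. All locations, means, fields, and noise variables are independent.

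An independent uniform permutation $\Pi$ produces the observed data set, $\mathbf Y_{\Pi(u)}=\mathbf X_u$. Probabilities are taken over all of this randomness, so the users are exchangeable.

**Association Graph:** Given the means and locations, the data follow the Gaussian model of [1] with covariance matrix
$$\Sigma_{uv}=K(z_u-z_v)+\sigma_n^2\,\mathbb 1\{u=v\}.$$
For a Matérn kernel all entries are positive. The association graph is then complete and reveals nothing.

**Adversary Model:** Every adversary knows the model and sees $\mathbf W$ and $\mathbf Y$. The *blind* adversary knows nothing else. The *covariance-aware* adversary also knows $\Sigma$. The *informed* adversary knows all means $\mu=(\mu_u)$ and locations $z=(z_u)$. Given these, $\mathbf W$ is independent of $(\Pi,\mathbf Y)$, so it is of no use to the informed adversary.

**Definition 1.** Let $\mathbb P_e$ be the least probability of error with which the adversary can estimate $X_1(k)$ exactly. As in [1], user 1 has *no privacy* if $\mathbb P_e\to0$ as $n\to\infty$.

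The values $Y_v(k)$ are almost surely distinct, so $\mathbb P_e$ is also the least error probability for estimating $\Pi(1)$.

The results are stated in terms of
$$\theta=\min\{\nu,1\},\qquad D=d/\theta,\qquad b=\min\{\nu/d,\ \beta\},$$
$$R=\min\{l,\ m,\ D+1,\ (l+m-1-D)_+\}.$$
Informally, $n^{-b}$ is the accuracy with which the other users predict a user's fluctuation, and $D$ is the dimension of the image of a long vector of independent fields.

We write $\mathbb H$ for entropy, $h$ for differential entropy, and $\overline X_u,\overline W_u$ for time averages. The positive constants $c,C$ do not depend on $n$ and may change between lines. "With high probability" means with probability tending to one.

## III. Impact of Spatial Dependency on Privacy Using Anonymization

We first construct the attack (Lemmas 2 and 3) and then show that its threshold cannot be improved (Lemmas 4–6). Both parts use the following standard properties of a field $F$ with covariance $K$.

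**Lemma 1.**

(a) For $x,x'\in[0,1]^d$ and fixed $0<\theta'<\theta$,
$$c|x-x'|^{2\theta}\le\mathbb E\big(F(x)-F(x')\big)^2\le C|x-x'|^{2\theta'}.$$
If $\nu>1$, we may take $\theta'=1$.

(b) For every non-integer $\nu'\in(0,\nu)$, the Hölder norm on the cube satisfies $\mathbb E\|F\|_{C^{\nu'}}^2<\infty$.

(c) For $0<r\le1$, let $\mathcal I_r$ be the set of users at distance at least $r$ from every other user. Then
$$\Sigma\succeq\sigma_n^2I+c\,r^{2\nu}\operatorname{diag}(\mathbb 1_{\mathcal I_r}).$$

*Proof.* (a) With $t=x-x'$, the expectation is $2\int(1-\cos\omega\cdot t)g(\omega)\,d\omega$. The upper bound follows from $1-\cos y\le2|y|^{2\theta'}$. For the lower bound, restrict the integral to $|\omega|\le1/|t|$ and use $1-\cos y\ge y^2/3$ for $|y|\le1$.

(b) The same upper bound applies to the mean-square derivatives of order $\lfloor\nu'\rfloor$, with any exponent below $\min\{\nu-\lfloor\nu'\rfloor,1\}$. Kolmogorov's continuity theorem gives the claim.

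(c) Fix a smooth function $\varphi$ supported in the open ball of radius $1/2$, with $\varphi(0)=1$. For $a\in\mathbb R^n$, put
$$\psi(x)=\sum_{u\in\mathcal I_r}a_u\,\varphi\big((x-z_u)/r\big),\qquad s=\sum_{u\in\mathcal I_r}a_u^2.$$
Then $\sum_{u=1}^na_u\psi(z_u)=s$. Fourier inversion and the Cauchy–Schwarz inequality give
$$s^2\le C\Big(\sum_{u,v}a_ua_vK(z_u-z_v)\Big)\int\frac{|\widehat\psi|^2}{g}.$$
For an integer $j\ge\nu+d/2$, we have $1/g(\omega)\le Cr^{-2\nu-d}(1+r^2|\omega|^2)^j$. The summands of $\psi$ have disjoint supports, so Plancherel's theorem gives $\int|\widehat\psi|^2(1+r^2|\omega|^2)^j\le Cr^ds$. The quadratic form is therefore at least $cr^{2\nu}s$. ∎

We also use the following bound, obtained in polar coordinates. For $x\in[0,1]^d$, $0<t\le1$, and fixed $p\ge0$,
$$\int_{[0,1]^d}\max\{t,|x-x'|^\theta\}^{-p}\,dx'\le C\,t^{-(p-D)_+}\log(e/t).\tag{1}$$

### A. Breaking Privacy

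The adversary attaches a vector $A_u\in\mathbb R^{p_A}$ to the learning trace of user $u$, and a vector $B_v\in\mathbb R^{p_B}$ to the observed trace that belongs to user $v$. The dimensions are fixed and may be zero. For each of the $n^2$ pairs of traces, it computes the point
$$P_{uv}=\big(A_u,\ B_v,\ \overline X_v-\overline W_u\big)\in\mathbb R^p,\qquad p=p_A+p_B+1.$$
We call the pair *true* if $u=v$ and *false* otherwise. The mean cancels in a true pair, so the true points cluster near the image of a map on $[0,1]^d$. The next definition lists what the attack needs. Put $d_A=\min\{p_A,D\}$ and $d_B=\min\{p_B,D\}$.

**Definition 2.** The vectors $A_u,B_u$ are *features with exponent* $\gamma\in(0,\nu/d]$ if there is a $\sigma$-field $\mathcal F$ such that the following hold for all users outside a fixed set of $o(n)$ *reserved* users.

- **(F1)** Given $\mathcal F$, the tuples $(z_u,A_u,B_u,\overline W_u-\mu_u,\overline X_u-\mu_u)$ are i.i.d. The means are independent of $\mathcal F$ and of these tuples.
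- **(F2)** There is an $\mathcal F$-measurable map $\Phi:[0,1]^d\to\mathbb R^p$ such that, for each non-integer $\nu'<\nu$, with high probability
$$\|\Phi\|_{C^{\nu'}}\le\log n,\qquad\max_u\|P_{uu}-\Phi(z_u)\|_\infty\le n^{-\gamma}\log^2n.$$
- **(F3)** For fixed $\eta\in(0,\gamma)$, $\tau=n^{-\gamma+\eta}$, and $u\ne v$,
$$\mathbb P(\|A_u-A_v\|_\infty\le\tau)\le C\tau^{d_A}\log n,$$
and likewise for $B$ with $d_B$.

The *rank* of the features is $Q=1+d_A+d_B-D$.

No users are reserved until Section IV.

For fixed $l,m$ and $b>0$, the *basic features* are defined as follows. Let $A_u$ consist of the $l-1$ coordinates of $\mathbf W_u$ in an orthonormal basis of the complement of the all-ones vector $\mathbf 1$. Define $B_u$ from $\mathbf X_u$ in the same way, and let $\mathcal F$ be generated by the fields.

By rotation invariance, the coordinates of $P_{uu}$ have the form $F(z_u)+\sigma_nN_u$ with independent fields and noises, up to a constant factor in the last coordinate. Thus (F1) holds, and Lemma 1(b) gives (F2) with $\gamma=b$. Given the locations, the coordinates of $A_u-A_v$ are independent normal variables with standard deviation at least $c|z_u-z_v|^\theta$. The same is true of $B_u-B_v$, so (1) gives (F3). The rank is
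$$Q=\min\{l,\ m,\ D+1,\ l+m-1-D\},$$
and hence $R=Q_+$.

In the first step, we cover the true points by a small number of sets that false points rarely enter.

**Lemma 2.** Consider features with exponent $\gamma$ and rank $Q$, and fix $\epsilon>0$. There are an integer $M\le n^{1-c}$, an explicit deterministic family $\mathcal P$ of $n^{O(1)}$ subsets of $\mathbb R^p$ called *patches*, and a division of the users into *light* and *heavy*, with the following properties.

1. The expected number of heavy users is $o(n)$. Reserved users are heavy, and whether any other user $u$ is light depends only on $\mathcal F,A_u,B_u$.
2. There are $\mathcal F$-measurable patches $S_1,\dots,S_M$ whose union, with high probability, contains $P_{uu}$ for every light $u$.
3. For large $n$, every $S\in\mathcal P$, and $u\ne v$,
$$\mathbb P(u,v\text{ light},\ P_{uv}\in S\mid\mathcal F)\le n^{-\gamma Q+\epsilon}/M.$$

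*Proof.* Take a small $\eta>0$ and put $\tau=n^{-\gamma+\eta}$. Since $\gamma\le\nu/d$, we can choose a non-integer $\nu'<\nu$ with
$$(\gamma-\eta)d/\nu'<1,\qquad d/\min\{\nu',1\}\le D+\eta.$$
Divide $[0,1]^d$ into $M=a^{-d}$ subcubes of side $a=1/\lceil\tau^{-1/\nu'}\rceil$. Then $M\le n^{1-c}$ for large $n$.

A *cell* is a cube of the grid of side $\tau$ in the feature space under consideration. Let $\mathcal T$ be the grid in $[0,1]^d$ with spacing $1/\lceil a/\tau\rceil$. Consider all polynomial maps $\psi:[0,1]^d\to\mathbb R^p$ of degree at most $\lfloor\nu'\rfloor$ with coefficients in $\tau\mathbb Z\cap[-\log n,\log n]$. The patch of $\psi$ is the union of the cells within sup-distance $\tau\log^2n$ of $\psi(\mathcal T)$.

There are $n^{O(1)}$ patches. Each has at most $J=n^{o(1)}\max\{1,a/\tau\}^d$ cells, so
$$MJ\le n^{o(1)}\max\{1/a,1/\tau\}^d\le n^{o(1)}\tau^{-D-\eta}.\tag{2}$$

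*Property 1.* Let $\Lambda_A,\Lambda_B$ be the conditional laws of $A_u,B_u$ given $\mathcal F$. Call an unreserved user light if the cell of $A_u$ has $\Lambda_A$-mass at most $\tau^{d_A-\eta}$ and the cell of $B_u$ has $\Lambda_B$-mass at most $\tau^{d_B-\eta}$. The expected mass of the cell of $A_u$ is the probability that $A_u$ and $A_v$ share a cell, and similarly for $B_u$. By (F3) and Markov's inequality, $u$ is heavy with probability at most $C\tau^\eta\log n\to0$.

*Property 2.* Suppose the bounds in (F2) hold. For a subcube with lowest corner $x$, take the Taylor polynomial of $t\mapsto\Phi(x+at)$ of degree $\lfloor\nu'\rfloor$, and round its coefficients toward zero to multiples of $\tau$. Since $a^{\nu'}\le\tau$, the resulting polynomial $\psi$ has uniform error at most $C\tau\log n$.

Its nonconstant coefficients are at most $a\log n$ in absolute value. Moving $t$ to the nearest point of $\mathcal T$ therefore changes $\psi(t)$ by at most $C\tau\log n$. It follows that the patch of $\psi$ contains $P_{uu}$ for every unreserved user in the subcube. This defines $S_1,\dots,S_M$. If $\|\Phi\|_{C^{\nu'}}>\log n$, we use a fixed default choice.

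*Property 3.* Fix a cell of $\mathbb R^p$ and condition on $\mathcal F$. The probability that $u,v$ are light and that $A_u,B_v$ lie in the corresponding projections of the cell is at most $\tau^{d_A+d_B-2\eta}$. Given also the tuples in (F1) and $\mu_u$, the last coordinate of $P_{uv}$ is $\mu_v$ plus a constant. It lies in the required interval with probability at most $\delta\tau$. Summing over the cells of $S$ and using (2), we obtain the bound
$$\delta J\tau^{1+d_A+d_B-2\eta}\le n^{o(1)}\tau^{Q-3\eta}/M.$$
This proves the claim for small enough $\eta$. ∎

The adversary does not know $S_1,\dots,S_M$. In the second step, we show that it can safely use any sufficiently crowded patch.

**Lemma 3.** If the adversary can compute features with $\gamma Q>1$ in polynomial time, then it can identify user 1 with high probability in polynomial time.

*Proof.* Apply Lemma 2 with $\epsilon=(\gamma Q-1)/2$, and put
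$$L=\Big\lceil\frac n{M\log n}\Big\rceil,\qquad L_0=\Big\lceil\frac L{\log n}\Big\rceil.$$
Both are at least $n^c$.

Initially all traces are free. While some patch contains the points of $L$ pairs that use distinct free learning traces and distinct free observed traces, the adversary accepts these $L$ pairs and marks their traces as used. Each check is a bipartite matching computation, so the running time is polynomial.

First, we count the accepted false pairs. Call a pair light if both of its users are light. Given $\mathcal F$, pairs on disjoint sets of unreserved users are independent. The probability that a given patch contains $L_0$ light false pairs on $2L_0$ distinct users is thus at most
$$\frac{(n^{1-\epsilon}/M)^{L_0}}{L_0!}\le\big(e\,n^{-\epsilon}\log^2n\big)^{L_0}.$$
By a union bound, with high probability no patch contains such a collection.

In a matching of traces, each pair shares a user with at most two other pairs. Among any $3L_0$ false pairs of a matching, there are therefore $L_0$ on distinct users. Hence each round accepts fewer than $3L_0$ light false pairs. There are at most $n/L$ rounds, and each heavy user belongs to at most two accepted pairs. With high probability, only $o(n)$ false pairs are accepted.

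Second, when the algorithm stops, each $S_i$ contains fewer than $L$ true pairs with both traces free. By Property 2, at most $ML=o(n)$ light users have both traces free. Every other user who is not correctly matched is heavy or has a trace in an accepted false pair. The expected fraction of users who are not correctly matched thus tends to zero.

Finally, the adversary relabels the users uniformly at random before starting. By exchangeability, the error probability for user 1 equals this expected fraction. ∎

### B. Limits of the Adversary

The blind problem is symmetric in $l$ and $m$. Indeed, relabeling users by their pseudonyms shows that $(\mathbf Y,\mathbf W,\Pi^{-1})$ has the law of $(\mathbf W,\mathbf Y,\Pi)$ with the two lengths exchanged. Both $\mathbb H(\Pi\mid\mathbf W,\mathbf Y)$ and
$$\Omega=\frac1n\,\mathbb E\sum_{u,v}\mathbb P(\Pi(u)=v\mid\mathbf W,\mathbf Y)^2$$
are therefore symmetric in $l,m$. A probability vector satisfies $(\max_vp_v)^2\le\sum_vp_v^2\le\max_vp_v$, so
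$$(1-\mathbb P_e)^2\le\Omega\le1-\mathbb P_e.\tag{3}$$

We now bound from below the uncertainty that remains about $\Pi$.

**Lemma 4.** For fixed $l,m$,
$$\mathbb H(\Pi\mid\mathbf Y,\mu,z)\ge\big(1-b\min\{m,D+1\}-o(1)\big)\,n\log n,\tag{4}$$
$$\mathbb H(\Pi\mid\mathbf W,\mathbf Y)\ge\big(1-bR-o(1)\big)\,n\log n.\tag{5}$$

*Proof.* Since $\mathbb H(\Pi)=n\log n-O(n)$, it suffices to bound mutual information. Let $r_u$ be the minimum of 1 and the distance from $z_u$ to the nearest other location. Put $\rho_u=\max\{\sigma_n,r_u^\nu\}$. By Lemma 1(c), coordinate $u$ of an $N(0,\Sigma)$ vector has conditional variance at least $c\rho_u^2$ given the other coordinates. Also, $\mathbb P(r_u\le t)\le Cnt^d$, which yields
$$\mathbb E\log(1/\rho_u)\le b\log n+O(1).\tag{6}$$

*The term $m$.* Permuting traces preserves differential entropy, so
$$\mathbb I(\Pi;\mathbf Y\mid\mu,z)=h(\mathbf Y\mid\mu,z)-h(\mathbf X\mid\mu,z).$$
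The first term is at most $Cn$, because second moments are bounded. By the chain rule and (6), the second is at least $-bmn\log n-O(n)$.

*The term $D+1$.* We may assume $b(D+1)<1$. Since $(\nu/d)(D+1)>1$, this forces $b=\beta$. Reveal also $\mathbf F=(F_1,\dots,F_m)$. Given $\mathbf F$, each $\mathbf Y_v$ has the law of $\mathbf X_1$, so
$$\mathbb I(\Pi;\mathbf Y\mid\mu,z,\mathbf F)\le n\big[h(\mathbf X_1\mid\mathbf F)-m\log\sigma_n\big]+O(n).$$
Fix $\theta'<\theta$. Round $\mu_1$ to $\tilde\mu$ on a grid of spacing $\sigma_n$, and round $z_1$ down to $\tilde z$ on a grid of spacing $\sigma_n^{1/\theta'}$. By Lemma 1(a), the vector $\mathbf X_1-\tilde\mu\mathbf 1-\mathbf F(\tilde z)$ has second moment $O(\sigma_n^2)$. Hence
$$h(\mathbf X_1\mid\mathbf F)-m\log\sigma_n\le\mathbb H(\tilde\mu,\tilde z)+O(1)\le(1+d/\theta')\,b\log n+O(1).$$
Letting $\theta'\uparrow\theta$ completes the proof of (4).

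Since $\mathbb H(\Pi\mid\mathbf W,\mathbf Y)\ge\mathbb H(\Pi\mid\mathbf Y,\mu,z)$, the bound (4) and symmetry account for the terms $l$, $m$, and $D+1$ in (5).

*The term $(p-D)_+$, where $p=l+m-1$.* As before,
$$\mathbb I(\Pi;\mathbf W,\mathbf Y)=h(\mathbf W,\mathbf Y)-h(\mathbf W,\mathbf X)\le Cn-h(\mathbf W,\mathbf X).$$
Rotate the $l+m$ samples of user $u$ into their normalized sum $U_u$ and a vector $V_u\in\mathbb R^p$ of coordinates orthogonal to $\mathbf 1$. The $V_u$ do not involve the means. Conditioning on the locations, fields, and noises shows that $h(U\mid V)\ge-n\log\delta$. With $\mathcal G=(V_u,z_u)_{u\ne1}$, the chain rule and exchangeability give $h(V)\ge n\,h(V_1\mid\mathcal G)$.

Given $\mathcal G$ and $z_1=x$, the vector $V_1$ has a normal density $f_x$, with mean $\widehat V(x)$ and covariance $s(x)^2I_p$. The mean is linear in $(V_u)_{u\ne1}$, and $s(x)$ depends only on $x$ and the other locations. Since $z_1$ is independent of $\mathcal G$, the density of $V_1$ given $\mathcal G$ is $f=\int f_x\,dx$. Conditioning on all locations and convolving normal densities, we get
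$$\mathbb E[f_x(V_1)\mid z]=(2\pi w_x)^{-p/2},$$
where
$$w_x=\operatorname{Var}\big(\widehat V^{(1)}(z_1)-\widehat V^{(1)}(x)\mid z\big)+s(z_1)^2+s(x)^2$$
and the superscript denotes the first coordinate.

We have $w_x\ge s(z_1)^2\ge c\rho_1^2$. For a second bound, place a fictitious additional user at $x$. The difference between its first coordinate and that of $V_1$ is the difference of the two predictions plus the difference of the two residuals. The residuals are uncorrelated with the predictions, so this difference has variance at most $2w_x$. Lemma 1(a) then gives $w_x\ge c|z_1-x|^{2\theta}$.

By (1),
$$\mathbb E[f(V_1)\mid z]\le C\rho_1^{-(p-D)_+}\log(e/\rho_1).$$
Jensen's inequality and (6) now yield
$$-h(V_1\mid\mathcal G)=\mathbb E\log f(V_1)\le b(p-D)_+\log n+O(\log\log n).$$
This proves (5). ∎

Fano's inequality and Lemma 4 show only that $\mathbb P_e$ stays away from zero when $bR<1$. To show that it tends to one, we use the patches to shorten the list of possible pseudonyms.

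**Lemma 5.** Fix $l,m$ with $\kappa=1-bR\ge0$. Let $\mathcal D$ be the data of the blind or the informed adversary, and let $\mathbb P_e$ be that adversary's error probability. Then
$$\mathbb H(\Pi\mid\mathcal D)\le\big(\kappa\,\mathbb P_e+o(1)\big)\,n\log n.$$

*Proof.* If $bR=0$, apply Fano's inequality to each user. Otherwise, apply Lemma 2 to the basic features, for which $\gamma Q=bR$. Let $\Theta$ consist of $S_1,\dots,S_M$ and the set of pseudonyms of light users. Then
$$\mathbb H(\Theta)\le O(M\log n)+n\log2=O(n).$$

Let $\mathcal L_u$ be the set of pseudonyms $\Pi(v)$ such that $v$ is light and $P_{uv}\in\bigcup_iS_i$. This list is determined by $(\mathcal D,\Theta)$. Since the $S_i$ are $\mathcal F$-measurable, Property 3 gives
$$\mathbb E\big[|\mathcal L_u|\,\mathbb 1\{u\text{ light}\}\big]\le1+n^{\kappa+\epsilon}.$$
Call the list good if it contains $\Pi(u)$ and has at most $n^{\kappa+2\epsilon}$ elements. By Properties 1 and 2 and Markov's inequality, it is good with high probability.

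There are three cases for the optimal estimate of $\Pi(u)$ from $\mathcal D$: it is correct, it is wrong and the list is good, or it is wrong and the list is not good. Conditioning on the case gives
$$\mathbb H(\Pi(u)\mid\mathcal D,\Theta)\le\log3+\mathbb P_e(\kappa+2\epsilon)\log n+o(\log n).$$
Sum over $u$, add $\mathbb H(\Theta)$, and let $\epsilon\downarrow0$. ∎

The last lemma treats a critical length, such as $m=4$ for the noiseless exponential kernel in the plane.

**Lemma 6.** If $bm=1$, then $\liminf\mathbb P_e>0$ for the informed adversary.

*Proof.* Take $r=cn^{-1/d}$ with $c$ so small that $\mathbb P(u\in\mathcal I_r)\ge3/4$. By Lemma 1(c), $\Sigma\succeq s^2\operatorname{diag}(\mathbb 1_{\mathcal I_r})$ for some $s$ of order $n^{-b}=n^{-1/m}$. We can therefore write
$$\mathbf X_u=y_u+s\,\mathbb 1\{u\in\mathcal I_r\}\,G_u,$$
where the $G_u$ are independent $N(0,I_m)$ vectors, independent of $(y,\mu,z)$. Reveal all the $y_u$.

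Their second moments are bounded, so some fixed box in $\mathbb R^m$ contains $y_u$ with probability at least $3/4$. Divide this box into at most $n/4$ cubes of side $O(s)$. Within each cube, pair up the users of $\mathcal I_r$, leaving at most one unpaired. In expectation, at least $n/2-n/4$ users are paired.

For a paired user, reveal also $\Pi$ outside the pair. Two equally likely hypotheses remain. They are normal laws with covariance $s^2I$ and means at distance $O(s)$, so the error probability is at least a positive constant. Averaging over users proves the claim. ∎

These lemmas give the main result.

**Theorem 1.** For the model of Section II with fixed $l,m$ and a blind adversary,
$$\mathbb H(\Pi\mid\mathbf W,\mathbf Y)=\big((1-bR)_++o(1)\big)\,n\log n.$$
Moreover:

- If $bR>1$, user 1 has no privacy, and the attack runs in polynomial time.
- If $bR<1$, then $\mathbb P_e\to1$.
- If $b\min\{l,m\}=1$, then $\liminf\mathbb P_e>0$.

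*Proof.* If $bR>1$, apply Lemma 3 to the basic features. Fano's inequality then shows that the conditional entropy is $o(n\log n)$. If $\kappa=1-bR\ge0$, Lemmas 4 and 5 give
$$\kappa-o(1)\le\frac{\mathbb H(\Pi\mid\mathbf W,\mathbf Y)}{n\log n}\le\kappa\,\mathbb P_e+o(1).$$
This proves the entropy formula, and it forces $\mathbb P_e\to1$ when $\kappa>0$. The last claim follows from Lemma 6 if $bm=1$, and from Lemma 6, symmetry, and (3) if $bl=1$. ∎

When $bR<1$, subadditivity also gives $\mathbb H(\Pi(1)\mid\mathbf W,\mathbf Y)\to\infty$, which is perfect anonymity in the sense of [2].

Knowledge of $\Sigma$ removes every constraint involving $l$.

**Theorem 2.** For the model of Section II with fixed $m$:

- If $b\min\{m,D+1\}>1$, user 1 has no privacy against a polynomial-time covariance-aware adversary, even when $l=1$.
- If $b\min\{m,D+1\}<1$, then $\mathbb P_e\to1$ even for the informed adversary.

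In particular, suppose $\beta\ge\nu/d$. For either adversary and every $l\ge1$, user 1 has no privacy if and only if $m>d/\nu$.

*Proof.* The covariance-aware adversary keeps one learning sample and uses the basic features $B_u$. It draws $\lceil D\rceil$ independent vectors from $N(0,\Sigma)$ and lets $A_u$ consist of their $u$th entries. Jointly with the data, these entries are distributed as $F(z_u)+\sigma_nN_u$ for new independent fields and noises. Including the new fields in $\mathcal F$, we verify Definition 2 exactly as for the basic features. The exponent is $b$ and the rank is $\min\{m,D+1\}$, so Lemma 3 applies.

The length $l$ is irrelevant to the informed adversary, so we may take $l=\lceil D\rceil+1$. Then $R=\min\{m,D+1\}$, and (4) and Lemma 5 give the second claim.

If $\beta\ge\nu/d$, then $b=\nu/d$ and $b(D+1)>1$. The remaining case $m=d/\nu$ is Lemma 6. ∎

For noiseless data in the plane, Theorems 1 and 2 give the following necessary and sufficient conditions for no privacy.

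| Smoothness | Blind adversary | Covariance-aware or informed adversary |
|---|---|---|
| $\nu=1/2$ | $l,m\ge5$ | $m\ge5$ |
| $\nu=1$ | $l,m\ge3$ | $m\ge3$ |
| $\nu=3/2$ | $l,m\ge2$ and $l+m\ge5$ | $m\ge2$ |
| $\nu=5/2$ | $l+m\ge4$ | $m\ge1$ |

## IV. Impact of Measurement Noise on the Required Lengths

By Theorem 1, no fixed lengths suffice when $\beta<1/(D+1)$. We now find how fast the lengths must grow. Throughout this section $\nu>1$, so that $D=d$, and $0\le\beta\le1/(d+1)$. Put
$$\lambda=\frac2{d+1}-2\beta.$$

First, we show that long traces can be compressed into features with a larger exponent.

**Lemma 7.** If $\min\{l,m\}\ge n^{\lambda+\alpha}$ for some fixed $\alpha>0$, the blind adversary can compute, in polynomial time, features with rank $d+1$ and exponent $\gamma>1/(d+1)$.

*Proof.* Decrease $\alpha$ so that $\gamma=1/(d+1)+\alpha/2\le1/d$. Keep $q=\lceil n^{\lambda+\alpha}\rceil$ samples of each trace, and note that $\sigma_n/\sqrt q\le n^{-\gamma}$. Let $\widetilde W_u\in\mathbb R^{q-1}$ be the coordinates of $\mathbf W_u$ orthogonal to $\mathbf 1$.

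Select a random set $\mathcal J$ of $j=\lceil\sqrt n\rceil$ learning traces. With independent standard normal weights $\xi_{iw}$, put
$$T_i=\frac1{\sqrt j}\sum_{w\in\mathcal J}\xi_{iw}\widetilde W_w,\qquad A_u=\left(\frac{\langle\widetilde W_u,T_i\rangle}{q-1}\right)_{i=1}^d.$$
Construct $B_u$ in the same way from the observed traces, with an independent selection and independent weights.

We condition on $\Pi$ and the selections, and reserve the owners of the selected traces. Let $\mathcal F$ be generated by the fields, the weights, and the locations, means, and noises of the reserved users. Then (F1) holds.

*Verification of (F2).* We have $\mathbb E|T_i|^2\le Cq$. By Lemma 1(b), the sum of the squared Hölder norms of the $q-1$ fields underlying $\widetilde W_u$ also has mean at most $Cq$. Both quantities are thus at most $q\sqrt{\log n}$ with high probability.

By Cauchy–Schwarz, the field part of $A_u$, as a function of $z_u$, then has Hölder norm at most $C\sqrt{\log n}$. Given $\mathcal F$, each coordinate of its noise part is centered normal with standard deviation at most $Cn^{-\gamma}(\log n)^{1/4}$. The same holds for $B_u$. The last coordinate of $P_{uu}$ has the form $\sqrt{2/q}\,(F(z_u)+\sigma_nN_u)$. A union bound over users gives (F2).

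*Verification of (F3).* Since $\nu>1$, the kernel $K$ is twice continuously differentiable. We claim that for $x,x'$ in the cube,
$$\int_{[0,1]^d}\big(K(x-y)-K(x'-y)\big)^2dy\ge c|x-x'|^2.\tag{7}$$
Otherwise, by compactness, one of two identities holds on the cube. Either $K(x-\cdot)=K(x'-\cdot)$ for some $x\ne x'$, or $\partial_eK(x-\cdot)=0$ for some $x$ in the cube and some unit vector $e$. The first implies $K(x-x')=K(0)$, and the second implies $\partial_e^2K(0)=0$. Both are impossible because $g>0$.

Fix distinct unreserved users $u,v$, and condition on their locations. Suppose that $t=|z_u-z_v|\ge\tau$. For $w\in\mathcal J$, put
$$k_w=K(z_u-z_w)-K(z_v-z_w),\qquad\hat k_w=\frac{\langle\widetilde W_u-\widetilde W_v,\widetilde W_w\rangle}{q-1}.$$
Since $|k_w|\le Ct$, Hoeffding's inequality and (7) give $j^{-1}\sum_wk_w^2\ge ct^2$, except with probability $e^{-c\sqrt n}$.

Given all locations, $\hat k_w$ has mean $k_w$. It is an average of $q-1$ independent products of two normal variables, with standard deviations $O(t+\sigma_n)$ and $O(1)$. Bernstein's inequality gives
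$$\max_w|\hat k_w-k_w|\le C(t+\sigma_n)\frac{\log n}{\sqrt q}=o(t),$$
except with probability $e^{-c\log^2n}$. Outside these two events, $j^{-1}\sum_w\hat k_w^2\ge ct^2$.

Given the traces and locations, the coordinates of $A_u-A_v$ are independent normal variables with variance $j^{-1}\sum_w\hat k_w^2$. Including the case $t<\tau$ and using (1), we conclude that
$$\mathbb P(\|A_u-A_v\|_\infty\le\tau)\le C\,\mathbb E\big[\min\{1,\tau/t\}^d\big]+Ce^{-c\log^2n}\le C\tau^d\log n.$$
The same argument applies to $B$. Since $d_A=d_B=D=d$, the rank is $d+1$. ∎

Next, we show that shorter traces leave most users indistinguishable from many others.

**Lemma 8.** If $m\le n^{\lambda-\alpha}$ for some fixed $\alpha>0$, then $\mathbb P_e\to1$ for the informed adversary.

*Proof.* We may assume $\alpha$ is small. Reveal the fields. The traces are then independent with laws $N(y_u,\sigma_n^2I_m)$, where $y_u=\mu_u\mathbf 1+(F_k(z_u))_{k\le m}$.

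Put $r=n^{-1/(d+1)+\alpha/4}$, and divide $[-\log n,\log n]\times[0,1]^d$ into $o(n)$ boxes of side at most $r$. Fix an integer $j$. Group the users whose pairs $(\mu_u,z_u)$ lie in the same box into blocks of size $j$. In expectation, only $o(n)$ users are left over. The blocks do not depend on the fields, so Lemma 1(a) gives, for $u,v$ in one block,
$$\mathbb E\big[|y_u-y_v|^2\mid\mu,z\big]\le Cmr^2\le C\sigma_n^2n^{-\alpha/2}.$$

For a user in a block, reveal $\Pi$ outside that block. Replace all $j$ mean vectors in the block by that of its first member. By Pinsker's inequality, this changes the law of the traces by $o(1)$ in expected total variation. After the replacement, the user is identified with probability at most $1/j$. Averaging over users gives $1-\mathbb P_e\le1/j+o(1)$, and $j$ is arbitrary. ∎

**Theorem 3.** For the model of Section II with $\nu>1$ and $0\le\beta\le1/(d+1)$, a blind adversary, and any fixed $\alpha>0$:

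- If $\min\{l,m\}\ge n^{\frac2{d+1}-2\beta+\alpha}$, user 1 has no privacy, and the attack runs in polynomial time.
- If $\min\{l,m\}\le n^{\frac2{d+1}-2\beta-\alpha}$, then $\mathbb P_e\to1$.

*Proof.* The first claim follows from Lemmas 3 and 7. The second follows from Lemma 8 when $m\le l$, and from Lemma 8, symmetry, and (3) when $l<m$. ∎

## V. Conclusion

Spatial dependency can break anonymization with traces whose lengths do not grow with the population, even when the adversary does not know which users are neighbors. The outcome is governed by $bR$. A polynomial-time attack succeeds when $bR>1$. When $bR<1$, every blind attack fails and a fraction $1-bR$ of the entropy of the permutation remains. Knowledge of the covariance reduces the required learning set to one sample per user. For differentiable fields, measurement noise of fixed variance raises the threshold length to $n^{2/(d+1)}$.

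Two cases are not settled here. One is the behavior of $\mathbb P_e$ when $bR=1$ and $R<\min\{l,m\}$. The other is the growing-length threshold for $\nu\le1$.

## References

[1] N. Takbiri, M. Chen, D. L. Goeckel, A. Houmansadr, and H. Pishro-Nik, "Asymptotic privacy loss due to time series matching of dependent users," arXiv:2007.06119, 2020.

[2] N. Takbiri, D. L. Goeckel, A. Houmansadr, and H. Pishro-Nik, "Asymptotic limits of privacy in Bayesian time series matching," arXiv:1902.06404, 2019.

[3] N. Takbiri, A. Houmansadr, D. L. Goeckel, and H. Pishro-Nik, "Privacy of dependent users against statistical matching," arXiv:1806.11108, 2018.

[4] N. Takbiri, R. Soltani, D. L. Goeckel, A. Houmansadr, and H. Pishro-Nik, "Asymptotic loss in privacy due to dependency in Gaussian traces," arXiv:1809.10289, 2018.

[5] O. E. Dai, D. Cullina, and N. Kiyavash, "Database alignment with Gaussian features," in *Proc. AISTATS*, 2019.

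[6] F. Shirani, S. Garg, and E. Erkip, "A concentration of measure approach to database de-anonymization," arXiv:1901.07655, 2019.

[7] D. Kunisky and J. Niles-Weed, "Strong recovery of geometric planted matchings," arXiv:2107.05567, 2021.

[8] "Matching Gaussian databases with unknown geometry: from database alignment to graph alignment," arXiv:2612.35029, 2026.

[9] Y. Han, P. Rigollet, and G. Stepaniants, "Covariance alignment: from maximum likelihood estimation to Gromov–Wasserstein," arXiv:2311.13595, 2023.

[10] M. Slawski and B. Sen, "Permuted and unlinked monotone regression in $\mathbb R^d$: an approach based on mixture modeling and optimal transport," arXiv:2201.03528, 2022.

[11] R. O. Duda and P. E. Hart, "Use of the Hough transformation to detect lines and curves in pictures," *Commun. ACM*, vol. 15, 1972.

[12] E. Arias-Castro, D. L. Donoho, X. Huo, and C. A. Tovey, "Connect the dots: how many random points can a regular curve pass through?" *Adv. Appl. Probab.*, vol. 37, 2005.

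[13] L. D. Pitt, "Local times for Gaussian vector fields," *Indiana Univ. Math. J.*, vol. 27, 1978.

[14] M. L. Stein, *Interpolation of Spatial Data: Some Theory for Kriging*. Springer, 1999.
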